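\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\pmsat}{\textsc{Planar Monotone $(2,3)$-Sat}}
\newcommand{\rsat}{\textsc{Restricted Planar Monotone $(2,3)$-Sat}}
\newcommand{\msat}{\textsc{Planar Monotone 3-Sat}$^*$}
\newcommand{\NP}{$\mathcal{NP}$}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\begin{document}
\title{One gadget for planar monotone satisfiability with bounded variable
appearances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Darmann, D\"ocker and Dorn proved that four planar variants of monotone
satisfiability with three, four or five appearances per variable are
\NP-complete. We derive all of these results, with the exact numbers of
appearances, from one short reduction that starts at Lichtenstein's
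\textsc{Planar 3-Sat}. In each case the graph we construct is biconnected.
For the variant with clauses of size two or three in which all 3-clauses are
positive and each variable is negated exactly once, we need only three
appearances per variable instead of four.
\end{abstract}

\section{Introduction}

A clause is \emph{positive} if none of its literals is negated,
\emph{negative} if all are, and \emph{monotone} in either case. The
\emph{graph} of a collection $\mathcal C$ of clauses over a set $\mathcal V$ of
variables is the simple bipartite graph $G_{\mathcal V,\mathcal C}$ that joins
each clause to the variables it contains. Where repeated literals are
permitted, clauses are multisets and appearances are counted with
multiplicity. The suffixes -$s$ and -E$s$ restrict a problem to instances with
at most $s$ and exactly $s$ appearances of every variable, respectively.

The only hardness result needed for our theorems is the following one, due to
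Lichtenstein \cite{Lic82}.
\begin{quote}
\textsc{Planar 3-Sat} is \NP-complete. Its instances are collections
$\mathcal C$ of clauses with at most three literals each, over variables
$v_1,\dots,v_n$, such that $G_{\mathcal V,\mathcal C}$ together with the cycle
$v_1v_2\cdots v_nv_1$ is planar. The question is whether $\mathcal C$ is
satisfiable.
\end{quote}
Darmann, D\"ocker and Dorn \cite{DDD16} established hardness for four planar
monotone variants with few appearances per variable; the problems are defined
in Section~\ref{sec:variants}. Their proofs start from two refinements of
Lichtenstein's theorem, one by Dahlhaus et al.\ \cite{DJP94} and one by
Kratochv\'il \cite{Kra94}. They use a splitting rule of Gold \cite{Gol78},
orthogonal drawings, ring gadgets for vertices of degree three and four, and
three separate padding constructions. Later, Pilz \cite[Section~3.3]{Pil19}
and Brunner et al.\ \cite[Lemma~B.1]{BCC23} obtained planar monotone instances
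with at most three appearances per variable and further conditions on the
drawing. Both start from the planar monotone problem of de Berg and Khosravi
\cite{BK10}, and neither statement covers the other three variants.

In this paper, one gadget takes us from Lichtenstein's problem to all four
variants. Each variable becomes a ring of 2-clauses with a block of four new
variables for each appearance. The two ends of a block have opposite truth
values, so one of them can stand for the appearance, whatever its sign. The
other three variables of the block form a redundant clause. Every variable
then appears exactly three times, and the remaining variants follow by
adding a few literals or clauses to each block.

Rings of implications are a standard tool; see Tovey \cite{Tov84} and, in the
plane, \cite{Lic82,DJP94}. Rings of alternately positive and negative
2-clauses occur in \cite[Section~3.3]{Pil19} and, padded with redundant
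clauses but without planarity, in work of Darmann and D\"ocker \cite{DD21}.
From \cite{DDD16} we take the choice between two complementary ring variables
according to the sign of an appearance, and the duplication of literals along
a ring. What we add is the block of four, which settles signs, exact counts
and planarity at once, and the use of Lichtenstein's cycle in place of
Kratochv\'il's theorem to obtain biconnectivity.

\section{Bounded planar variants}\label{sec:variants}

All problems below are special cases of satisfiability and so belong to \NP.
It remains to prove hardness.

\begin{definition}[\pmsat]\
\begin{itemize}
\item \textbf{Input:} Monotone clauses $\mathcal C$ over $\mathcal V$, each on
two or three distinct variables, such that $G_{\mathcal V,\mathcal C}$ is
planar.
\item \textbf{Question:} Does $\mathcal C$ have a satisfying assignment?
\end{itemize}
In \rsat{} we also require that all 3-clauses are positive and that every
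variable has exactly one negated appearance.
\end{definition}

\begin{theorem}\label{thm:main}
\rsat-\textup{E3} is \NP-complete, even for instances whose graph is
biconnected.
\end{theorem}

\begin{proof}
Take an instance of \textsc{Planar 3-Sat}, without loss of generality with
$n\ge3$ and no empty clause, and compute a plane drawing of its graph together
with the cycle $v_1\cdots v_nv_1$. Subdivide each edge $v_jv_{j+1}$ of the
cycle by the tautological clause $L_j=\{v_j,\bar v_j,v_{j+1}\}$, where
$v_{n+1}=v_1$. Fill up every clause to three literals by repeating one of
them, and draw one edge for each appearance, with parallel edges side by side.
This gives an equivalent formula $\mathcal I$ and a plane drawing of it.

\emph{Construction.} For each variable $x$ of $\mathcal I$, number its
appearances $1,\dots,k$ in the clockwise order of their edges. For the $i$th
appearance create a \emph{block} of new variables $a_i,b_i,c_i,d_i$ and the
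\emph{ring clauses}
\begin{equation}\label{eq:ring}
\{\bar a_i,\bar b_i\},\quad \{b_i,c_i\},\quad \{\bar c_i,\bar d_i\},\quad
\{d_i,a_{i+1}\},
\end{equation}
where $a_{k+1}=a_1$. These variables and clauses form a cycle in the graph,
the \emph{ring} of $x$. Then treat the $i$th appearance as follows:
\begin{center}
\begin{tabular}{l}
if it is $x$, replace it by $a_i$ and add the clause $\{b_i,c_i,d_i\}$;\\[2pt]
if it is $\bar x$, replace it by $d_i$ and add the clause $\{a_i,b_i,c_i\}$.
\end{tabular}
\end{center}
Call the result $\mathcal J$. It is computable in polynomial time. Apart from
the ring clauses, all its clauses are positive and have three distinct
variables. Each variable lies in exactly one negative ring clause, one
positive ring clause and one 3-clause, as required.

\emph{Satisfiability.} The ring clauses of $x$ are the implications
\[
a_1\Rightarrow\bar b_1\Rightarrow c_1\Rightarrow\bar d_1\Rightarrow a_2
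\Rightarrow\dots\Rightarrow\bar d_k\Rightarrow a_1 .
\]
They hold if and only if all these literals have the same value, which we
regard as the value of $x$. In that case $a_i=x$ and $d_i=\bar x$, so every
clause of $\mathcal I$ has the same value as its replacement. The added
3-clauses impose no condition, as each contains a ring clause $\{b_i,c_i\}$.
Hence $\mathcal J$ is satisfiable if and only if $\mathcal I$ is.

\emph{Planarity.} Replace the vertex $x$ by a small circle and draw the ring
along it, with the $i$th block where the $i$th edge arrives. This edge now
ends at the first or last variable of the block. The other three are
consecutive, so their clause fits beside the edge, just outside the circle
(Figure~\ref{fig:block}). The inside of the circle stays empty.

\emph{Biconnectivity.} Delete at most one vertex. What is left of each ring is
connected. The clause $L_j$ yields a path of length two from the ring of $v_j$
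to that of $v_{j+1}$. These $n$ paths are vertex-disjoint, because different
appearances received different variables. At least $n-1$ of them survive, and
they connect all the rings. Every remaining vertex outside the rings is a
3-clause and still has a neighbour on a ring.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.63cm,y=0.9cm,font=\small,
 vv/.style={circle,draw,fill=white,inner sep=0pt,minimum size=5mm},
 cc/.style={rectangle,draw,fill=white,inner sep=0pt,minimum size=3.2mm,
            font=\scriptsize}]
\foreach \sh/\en/\fl/\lit in {0/0/4/{x},9.5/6/2/{\bar x}}{
 \begin{scope}[shift={(\sh,0)}]
  \draw (-0.8,0)--(7.7,0);
  \draw (\en,0)--(\en,1.5) node[above]{appearance $\lit$};
  \draw (\fl-2,0)--(\fl,1)--(\fl+2,0) (\fl,0)--(\fl,1);
  \node[cc] at (\fl,1) {$+$};
  \node[vv] at (0,0) {$a_i$}; \node[cc] at (1,0) {$-$};
  \node[vv] at (2,0) {$b_i$}; \node[cc] at (3,0) {$+$};
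  \node[vv] at (4,0) {$c_i$}; \node[cc] at (5,0) {$-$};
  \node[vv] at (6,0) {$d_i$}; \node[cc] at (7,0) {$+$};
  \node at (3.5,-0.7) {\footnotesize inside of the ring};
 \end{scope}}
\end{tikzpicture}
\caption{The block of an unnegated and of a negated appearance. Squares are
positive ($+$) or negative ($-$) clauses.}
\label{fig:block}
\end{figure}

The instances $\mathcal J$ meet all the conditions of Theorem~1, Corollary~1
and Theorem~2 of \cite{DDD16}, so these three results follow at once.

\begin{corollary}\label{cor:main}
The problems \pmsat-\textup{3} and \pmsat-\textup{E3} are \NP-complete. So is
\rsat-\textup{4}, even when no variable has fewer than three appearances.
\end{corollary}

The next three theorems are Corollary~2, Theorem~3 and Theorem~4 of
\cite{DDD16}, where biconnectivity is obtained only for the last one. We use
the elementary fact that a biconnected graph stays biconnected if we join two
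distinct vertices by a new path, or add a vertex with at least two neighbours.

\begin{theorem}\label{thm:E4}
\rsat-\textup{E4} is \NP-complete, even for instances whose graph is
biconnected.
\end{theorem}

\begin{proof}
In every block of $\mathcal J$ add the clauses $\{a_i,b_i\}$ and
$\{c_i,d_i\}$, drawn inside the ring next to their negative counterparts.
Each variable gains one unnegated appearance, and the graph stays planar and
biconnected. The new clauses are implied by the ring clauses, which force
$a_i=\bar b_i$ and $c_i=\bar d_i$.
\end{proof}

We turn to clauses with exactly three literals, where repetitions are allowed.

\begin{definition}[\msat]\
\begin{itemize}
\item \textbf{Input:} Monotone clauses $\mathcal C$ over $\mathcal V$, each a
multiset of exactly three literals, such that $G_{\mathcal V,\mathcal C}$ is
planar.
\item \textbf{Question:} Does $\mathcal C$ have a satisfying assignment?
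\end{itemize}
\end{definition}

\begin{theorem}\label{thm:starE4}
\msat-\textup{E4} is \NP-complete, even for instances whose graph is
biconnected.
\end{theorem}

\begin{proof}
In $\mathcal J$, write the first literal of each ring clause \eqref{eq:ring}
twice. All clauses now have three literals and each variable has gained one
appearance. The graph and the satisfying assignments are unchanged.
\end{proof}

\begin{theorem}\label{thm:starE5}
\msat-\textup{E5} is \NP-complete, even for instances whose graph is
biconnected.
\end{theorem}

\begin{proof}
To every block of the instance from Theorem~\ref{thm:starE4} add a new
variable $u_i$ and the clauses
\[
\{a_i,u_i,u_i\},\quad \{b_i,c_i,u_i\},\quad \{d_i,u_i,u_i\}.
\]
Now every variable appears five times, and setting $u_i$ true satisfies the
new clauses. The first and third clause give a path from $a_i$ through $u_i$
to $d_i$, which we draw inside the ring along the block. The face between
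this path and the block has $b_i$, $c_i$ and $u_i$ on its boundary, and we
place the second clause there. The graph thus stays planar and biconnected.
\end{proof}

Note that if one is willing to quote Dahlhaus et al., as \cite{DDD16} does,
then the last statement of Corollary~\ref{cor:main} needs no ring at all. By
\cite{DJP94}, planar satisfiability is \NP-hard for clauses of size two or
three when each variable lies in exactly three clauses, twice with one sign
and once with the other. Rename literals so that each variable $x$ is negated
once. Replace that $\bar x$ by a new variable $a$, and force $a=\bar x$ by the
clauses $\{x,a\}$ and $\{\bar x,\bar a\}$, as in \cite{BK10}. The old clauses
become positive, $x$ appears four times and $a$ three times, and each is
negated once. The graph stays planar, since we have only subdivided an edge
and replaced one half by two parallel paths.

\section{Conclusion}

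All hardness results of \cite{DDD16} follow from Lichtenstein's theorem by way
of a single instance $\mathcal J$, and all of them hold for biconnected
graphs. Unless $\mathcal P=\mathcal{NP}$, the bounds in
Theorems~\ref{thm:main} and~\ref{thm:starE4} cannot be lowered. Satisfiability
with at most two appearances per variable is solvable in polynomial time
\cite{Tov84}. If every clause has three literals and no variable has more than
three appearances, then Hall's theorem assigns to each clause a variable of
its own, so the instance is satisfiable; this argument is also Tovey's.

The question that closes \cite{DDD16}, whether hardness persists when every
clause has three distinct variables, was answered by Pilz
\cite[Theorem~12]{Pil19}: such planar monotone instances are always
satisfiable. In a 3-connected graph every clause has at least three
neighbours. Hence, unless $\mathcal P=\mathcal{NP}$, none of our theorems
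remains true with 3-connected in place of biconnected.

\end{document}
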